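# Optimal Robust Spatial Filtering and Its Computational Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Brain-Computer Interfaces learn spatial filters from a limited number of EEG trials, some of which are ruined by artifacts. The Common Spatial Patterns (CSP) algorithm is usually protected either by robust covariance estimates or by a robust divergence. We give a third method, a polynomial-time trial reweighting that tolerates arbitrary corruption of a fraction $\varepsilon\le0.49$ of the trials. Above an explicit eigengap it attains the minimax rate up to a factor $\sqrt{\log(1/\varepsilon)}$, however ill-conditioned the covariances are. When the number and the length of the trials are proportional to the dimension $D$, its error is of order $D^{-1/2}$. We prove that maximizing a sum of trial-wise divergences cannot beat $D^{-1/4}$, for a broad class that includes beta divergence. Under the tensor PCA conjecture, the same exponent limits CSP on efficiently computed class-wise covariance estimates. The conjecture also implies that our eigengap requirement is essentially optimal: below it no efficient learner classifies appreciably better than chance, although the classes are almost perfectly separable.

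## 1 Introduction

Common Spatial Patterns (CSP) [1] extracts the directions in which the band power of the EEG differs most between two mental states. Its filters are generalized eigenvectors of two covariance matrices, and one bad trial can destroy them. A first remedy is to estimate each covariance matrix robustly and then run CSP [2, 3]. Samek, Blythe, Müller and Kawanabe [4] introduced a second, which maximizes a sum of trial-wise beta divergences. Their experiments led them to suggest that robustifying the filter can be better than robustifying the covariances, and they left the study of other divergences open. Behind both points lies a basic question: how accurately can a tractable method learn a spatial filter from corrupted trials?

Existing theory gives partial answers. For corrupted single samples, a depth estimator of the covariance is minimax optimal [5], while efficient algorithms appear to need many more samples [6, 7]. Robust PCA avoids this barrier because outliers can hardly lower a variance [8, 9]. That argument fails for CSP, since outliers can move a ratio of variances in either direction. Corruption of whole batches was introduced in [10], and gradient filtering for contaminated multi-task learning is studied in [11]. Closest to our setting, Liu and Weng [12] obtain minimax rates for PCA from contaminated tasks with a depth-based procedure, and they ask for polynomial-time algorithms.

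In this work we answer the question for Gaussian trials that are longer than the dimension by a constant factor. We construct an efficient, nearly minimax estimator and prove that trial-wise divergence maximization loses a polynomial factor. By a reduction from tensor PCA we then confirm the suggestion of [4] and show that its cause is computational. Our algorithm builds on iterative filtering and its stability analysis [13, 14], on the alternation of fitting and filtering in [15], and on fourth-moment relaxations [16]. The main point is that a coarse relaxation suffices to locate the filters, after which the only errors that matter can be detected by an eigenvalue computation.

Section 2 sets up the model and Section 3 presents the algorithm. Section 4 compares it with arbitrary, divergence-based and covariance-based estimators. Section 5 discusses the results, and the appendix contains all proofs.

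## 2 Trial-Wise Contamination Framework for CSP

For each class $c\in\{1,2\}$ there are $N$ independent trials. Each consists of $n$ independent samples from $\mathcal N(0,\Sigma_c)$, where $\Sigma_c$ is an arbitrary positive definite $D\times D$ matrix. An adversary inspects the data and replaces at most $\varepsilon N$ trials of each class. We observe the resulting trial covariance matrices $S_c^1,\dots,S_c^N$.

The true filters solve $\Sigma_1w_j=\lambda_j\Sigma_2w_j$. CSP sorts them by $\max\{\lambda_j,1/\lambda_j\}$, or equivalently by $|\kappa_j|$ with $\kappa_j=(\lambda_j-1)/(\lambda_j+1)$. The target is the span of the top $d$ filters, and its *gap* is
$$\theta=|\kappa_d|-|\kappa_{d+1}|.$$
For $V\in\mathbb R^{D\times d}$, let $\operatorname{err}(V)$ be the Euclidean norm of the vector of sines of the principal angles between $\operatorname{span}(V)$ and the target. Angles are measured in the inner product $\Sigma_1+\Sigma_2$, so the error does not depend on the mixing matrix.

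Throughout, $D$ exceeds an absolute constant and
$$n\ge4D,\qquad \log N\le D/16,\qquad 1/N\le\varepsilon\le0.49,\qquad d\le D/2.$$
We write $\|\cdot\|$ for the operator norm. The letter $C$ denotes large absolute constants, and $\lesssim$ hides such constants. Two rates govern the problem:
$$\delta=\frac{\sqrt{dD/N}+\varepsilon\sqrt{\log(1/\varepsilon)}}{\sqrt n},\qquad
\rho=\frac{\sqrt{D/N}+\varepsilon\sqrt{\log(1/\varepsilon)}+\sqrt{\varepsilon D}\,\big((\log D)/N\big)^{1/4}}{\sqrt n}.\tag{1}$$

## 3 Residual-Tested CSP

Our estimator is ordinary CSP on weighted averages $\hat\Sigma=\sum_i\omega_iS^i/\sum_i\omega_i$. We omit the class index when treating one class. The weights are lowered by tests that look for unusual variation between trials.

### 3.1 Probes and Tests

A *probe* is a quadratic form $Q(S)=\sum_k\operatorname{tr}(A_kS)^2$ with symmetric $A_k$. Its size at $\Sigma$ is $|Q|_\Sigma=\sum_k\operatorname{tr}(A_k\Sigma A_k\Sigma)$. A clean trial satisfies $n\,\mathbb E\,Q(S-\Sigma)=2|Q|_\Sigma$. We use two families.

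- The *global* family $\mathcal C_0$ consists of the forms $\sum X_{pqrs}S_{pq}S_{rs}$, where the tensor $X$ is symmetric in all four indices and positive semidefinite as a $D^2\times D^2$ matrix. It contains every $(v^\top Sv)^2$. Its noise level is $\xi_0=D\sqrt{(\log D)/N}$.
- The *local* family at $V$ consists of the forms $\operatorname{tr}(B^\top SV)^2$ with $B\in\mathbb R^{D\times d}$. It lies in the cone $\mathcal C_d$ of forms $\operatorname{tr}(AS)^2$ with $\operatorname{rank}A\le2d$. Its noise level is $\xi_d=\sqrt{dD/N}+dD/N$.

Both cones are invariant under $S\mapsto TST^\top$ for invertible $T$. Fix a large absolute constant $K$. The *test* of a family with noise level $\xi$ has three steps.

1. Among its probes with $|Q|_{\hat\Sigma}=1$, maximize the dispersion
$$\operatorname{Disp}(Q)=n\sum_i\omega_iQ(S^i-\hat\Sigma)\Big/\sum_i\omega_i$$
to within $1/N$.
2. Give trial $i$ the score $s_i=\operatorname{median}_{l\le N}\sqrt{nQ(S^i-S^l)}$.
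3. Look for an integer $1\le j\le\lceil\log_2N\rceil$ such that $h_i=(s_i-K\sqrt{j+\xi})_+^2$ satisfies $\sum_i\omega_ih_i>K(2^{-j}+\xi)N$. If there is one, the test *fires* and multiplies each $\omega_i$ by $1-h_i/\max_{l:\omega_l>0}h_l$.

The first step is a semidefinite program for the global family and an eigenvalue problem for the local family.

### 3.2 resCSP Algorithm

---
**Algorithm 1** Residual-tested CSP (resCSP)

1. In each class, set $\omega_i=1$ if $S^l/64\preceq S^i\preceq64S^l$ for more than $N/2$ indices $l$. Otherwise set $\omega_i=0$.
2. Compute $\hat\Sigma_1,\hat\Sigma_2$ and their top $d$ CSP filters $V$.
3. In each class, run the global test and the local test at $V$. As soon as a test fires, go to line 2.
4. Return $V$.
---

Each firing sets a weight to zero. Hence there are at most $2N+1$ rounds and the running time is polynomial. The algorithm does not need to know $\varepsilon$ or $\theta$.

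**Theorem 1**: With probability at least $1-Ce^{-D/16}$, the following holds for every corruption. Let $F_c=\Sigma_c^{-1/2}\hat\Sigma_c\Sigma_c^{-1/2}-I$, and let $\Pi_c$ be the orthogonal projection onto $\operatorname{span}(\Sigma_c^{1/2}V)$. At termination,
$$\|F_c\|\lesssim\rho,\qquad\|F_c\Pi_c\|_F\lesssim\delta.\tag{2}$$
If $\theta\ge C\rho$, then
$$\operatorname{err}(V)\lesssim\delta/\theta.\tag{3}$$
If no trial is corrupted, all weights remain 1 and the output is ordinary CSP.

**Proof**: Given in the appendix.

Thus the covariances are estimated coarsely as a whole, but accurately along the filters. The bounds (2) hold for any rule that selects $V$ in line 2, which gives a result for PCA as well.

**Corollary 1**: Run Algorithm 1 on one class, with $V$ the top $d$ eigenvectors of $\hat\Sigma$. Let $\ell_1\ge\dots\ge\ell_D$ be the eigenvalues of $\Sigma$, and put $g=(\ell_d-\ell_{d+1})/\sqrt{\ell_d\ell_{d+1}}$. If $1-\ell_{d+1}/\ell_d\ge C\rho$, then with the same probability the Euclidean sine distance to the principal subspace is $\lesssim\delta/g$.

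The proof of Theorem 2 below shows that this rate is minimax up to $\sqrt{\log(1/\varepsilon)}$. To that accuracy, it answers the question of [12] for identically distributed clean tasks with $n\ge4D$ and the stated gap.

## 4 Theoretical Evaluation

### 4.1 Arbitrary Estimators

**Theorem 2**: Let $0<\theta\le1/3$. For every estimator there are covariances with gap $\theta$ and a corruption such that, with probability at least $1/3$,
$$\operatorname{err}\gtrsim\min\Big\{1,\frac{\sqrt{dD/N}+\varepsilon}{\theta\sqrt n}\Big\}.$$

**Proof**: Given in the appendix. It adapts standard arguments [5, 10, 17].

### 4.2 Divergence-Based Estimators

For one filter, the framework of [4] maximizes
$$\mathcal L_\phi(v)=\sum_{i=1}^N\phi(v^\top S_1^iv,\;v^\top S_2^iv)\quad\text{subject to}\quad v^\top Mv=1,\qquad M=\frac1N\sum_i(S_1^i+S_2^i).\tag{4}$$
Here $\phi(x,y)$ is a divergence between $\mathcal N(0,x)$ and $\mathcal N(0,y)$. We allow any continuous $\phi\ge0$ that vanishes exactly at $x=y$ and respects changes of units, meaning that $\phi(sx,sy)=s^\tau\phi(x,y)$ for some real $\tau$. It may depend on $D,n,N$ and $\varepsilon$. Beta divergence has $\tau=-\beta/2$. The symmetric Kullback-Leibler, Hellinger and total variation divergences have $\tau=0$.

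**Theorem 3**: Let $\Sigma_1=I+e_1e_1^\top$ and $\Sigma_2=I$, so that $\theta=1/3$.

(i) If $\phi$ is unbounded, replacing one trial per class can force all maximizers of (4) arbitrarily close to any prescribed direction.

(ii) Suppose that $\phi$ is bounded, that $\phi(r,1)$ is monotone on each side of $r=1$, and that $\varepsilon^2\sqrt n\ge C(1+D/N)$. Then with probability at least $0.9$ the adversary can force $\operatorname{err}\gtrsim\sqrt\varepsilon\,n^{-1/4}$ for all maximizers.

**Proof**: Given in the appendix.

Part (i) covers both sum$kl$-divCSP and $\beta$-divCSP. It is compatible with the observation in [4] that beta divergence stays bounded when one trial grows, because the damaging trials have small variance. Part (ii) shows that even a bounded divergence pays the square root of the optimal contamination error $\varepsilon/\sqrt n$. Related effects are known for residual-based regression [18] and projection pursuit [19].

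### 4.3 Covariance-Based Estimators and the Gap Threshold

Without a limit on computation, robust covariances are sufficient. If the global family is replaced by all of $\mathcal C_1$, with noise level $\xi_1$, the proof of Theorem 1 gives $\|F_c\|\lesssim\delta$ without any local test. For efficient algorithms the situation is different. We rely on the standard hardness assumption for tensor PCA [20], which is supported by sum-of-squares and low-degree lower bounds [21, 22].

**Tensor PCA conjecture**: Fix an order $\nu\ge3$ and $\zeta'>0$. Let $x$ be uniform in $\{\pm1\}^p$, and let $G\in(\mathbb R^p)^{\otimes\nu}$ have independent standard Gaussian entries. If $0\le\mu\le p^{-\nu/4-\zeta'}$, every randomized polynomial-time test between $G$ and $\mu x^{\otimes\nu}+G$ has advantage $o(1)$.

**Theorem 4**: Fix $\varepsilon$, $\alpha\in(0,2)$ and $0<\zeta<\min\{\alpha,2-\alpha\}/4$. Let $N=D^{\alpha+o(1)}$, $4D\le n\le D^{O(1)}$ and
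$$b=D^{-\zeta}\sqrt{D/n}\;N^{-1/4}.$$
Thus $b=D^{-\zeta+o(1)}\rho$, and $\delta=o(b)$ for fixed $d$. Under the tensor PCA conjecture, no polynomial-time algorithm has any of the following guarantees for all large $D$.

(i) It estimates each covariance from the trials of that class alone. On clean data $\|F_c\|=o(b)$ with probability $0.9$. On corrupted data with $d=1$ and $\theta\ge1/4$, the CSP filter of the estimates has error $o(b)$ with probability $0.9$.

(ii) On corrupted data with $d=2$ and $\theta\ge b/3$, it finds filters with error at most 1 with probability $1/2$.

(iii) Trained on data as in (ii), it labels a new clean trial of a uniformly random class correctly with probability $0.51$.

**Proof**: Given in the appendix.

The clean-data condition in (i) is mild. By Lemma 1(a) below and Jensen's inequality, every reweighting that keeps a constant fraction of the weight has $\|F_c\|^2\lesssim(1+D/N)/n=o(b^2)$ on clean data. Hence (i) covers all efficient class-wise trial rejection schemes of this kind. In (iii) we have $\theta\sqrt n\to\infty$, so thresholding the variance along the true top filter has vanishing error rate.

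Table 1 summarizes the proportional regime considered in Theorem 2 of [4].

| Method | Worst-case error at constant gap |
|---|---|
| sum$kl$-divCSP, $\beta$-divCSP | order 1 |
| Bounded divergences in Theorem 3 | at least order $D^{-1/4}$ |
| Efficient class-wise covariances, then CSP | at least $D^{-1/4-o(1)}$ (conditional) |
| resCSP | order $D^{-1/2}$ |
| Any estimator | at least order $D^{-1/2}$ |

Table 1: Errors for $N\asymp n\asymp D$, one filter and fixed $\varepsilon$.

## 5 Discussion

The three approaches differ in what they examine. A divergence of the projected signal sees only $v^\top S^iv$, whereas a trial moves the filter through the whole vector $S^iv$. A class-wise covariance estimator must guard all directions at once, which is a tensor problem. resCSP guards exactly the vectors that enter the eigenvalue equation, and it uses the tensor relaxation only to select the right eigenvectors.

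Theorems 1 to 3 are unconditional, while Theorem 4 rests on a conjecture. The lower bounds concern worst-case artifacts and do not contradict the empirical gains reported in [4]. We have not optimized constants or run experiments. Short trials, temporally dependent samples and the factor $\sqrt{\log(1/\varepsilon)}$ are left for future work.

## Appendix

We use symmetrization, contraction and the inequalities of Bernstein and Fano [23], together with the following facts.

- **(T1)** The singular values of a standard Gaussian $D\times n$ matrix with $D\le n$ lie in $\sqrt n\pm(\sqrt D+t)$ with probability at least $1-2e^{-t^2/2}$ [23].
- **(T2)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$ [23].
- **(T3)** For symmetric $m\times m$ matrices $M_i$ and independent signs $\sigma_i$, we have $\mathbb E\|\sum\sigma_iM_i\|\le\sqrt{2\log(2m)}\,\|\sum M_i^2\|^{1/2}$ [24].
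- **(T4)** The $D\times D$ matrices of rank at most $r$ and unit Frobenius norm have a $1/8$-net of size $C^{rD}$ [25].

### Behaviour of the clean trials

Call a probe *normalized* if $|Q|_I=1$. Then $q=\sqrt Q$ is a seminorm with $q(Y)\le\|Y\|_F$. Let $(\mathcal C,\xi,d')$ be either $(\mathcal C_0,\xi_0,1)$ or $(\mathcal C_d,\xi_d,d)$. In both cases $\sqrt{d'D/N}\le\min\{\xi,\sqrt\xi\}$.

**Lemma 1**: Take $N$ clean trials with $\Sigma=I$, and put $Y_i=\sqrt n(S^i-I)$. With probability at least $1-Ce^{-D/16}$ we have $I/16\preceq S^i\preceq4I$ for all $i$, and every normalized $Q\in\mathcal C$ satisfies

(a) $\big|\frac1N\sum_iQ(Y_i)-2\big|\lesssim\xi$,

(b) $\frac1N\sum_i(q(Y_i)-C_0\sqrt j)_+^2\lesssim2^{-j}+\xi$ for all $1\le j\le\lceil\log_2N\rceil$, where $C_0$ is absolute,

(c) $Q\big(\frac1N\sum_iY_i\big)\lesssim d'D/N$.

**Proof**: Write $S^i=Z_iZ_i^\top/n$. By (T1) with $t=\sqrt n/4$, the bounds on the $S^i$ fail with probability at most $2Ne^{-n/32}\le2e^{-D/16}$.

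*Clipping.* Define $\tilde Y_i$ like $Y_i$, after clipping the singular values of $Z_i$ at $2\sqrt n$. On the above event $\tilde Y_i=Y_i$. Clipping is the Euclidean projection onto a convex set, and $\|ZZ^\top-Z'Z'^\top\|_F\le(\|Z\|+\|Z'\|)\|Z-Z'\|_F$. Hence $Z_i\mapsto\tilde Y_i$ is 4-Lipschitz in Frobenius norm. Integrating (T1) gives $\mathbb E\|\tilde Y_i\|^4\le\mathbb E\|Y_i\|^4\lesssim D^2$ and
$$\mathbb E\|\tilde Y_i-Y_i\|_F^2\le\frac Dn\,\mathbb E(\|Z_i\|^2-4n)_+^2\lesssim De^{-n/8}\lesssim\frac1N.$$
Therefore $|\mathbb EQ(\tilde Y_i)-2|\lesssim N^{-1/2}$. By (T2), $q(\tilde Y_i)$ is sub-Gaussian with an absolute constant. In particular $\mathbb E(Q(\tilde Y_i)-C_0^2j)_+\le2^{-j}$ for large $C_0$.

*Complexity.* We claim that
$$R:=\mathbb E\sup_Q\Big|\frac1N\sum_i\sigma_iQ(\tilde Y_i)\Big|\lesssim\xi.$$
For $\mathcal C_0$, the symmetry of $X$ gives $Q(Y)=\langle X,Y\otimes Y\rangle$ with $X\succeq0$ and $\operatorname{tr}X=1$. By (T3),
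$$R\le\frac1N\,\mathbb E\Big\|\sum_i\sigma_i\tilde Y_i\otimes\tilde Y_i\Big\|\lesssim\frac{\sqrt{ND^2\log D}}N=\xi_0.$$
For $\mathcal C_d$, consider the supremum of $|\frac1N\sum_i\sigma_i\langle A,\tilde Y_i\rangle\langle A',\tilde Y_i\rangle|$ over matrices $A,A'$ of unit Frobenius norm and rank at most $2d$. The difference of two such matrices is a sum of two mutually orthogonal matrices of rank at most $2d$. The supremum is therefore at most twice the maximum over the net in (T4). The summands are centered and sub-exponential, so Bernstein's inequality gives $R\lesssim\xi_d$.

*Concentration.* Put
$$f_0=\sup_Q\Big|\Big(\frac1N\sum_iQ(\tilde Y_i)\Big)^{1/2}-\sqrt2\Big|,\qquad f_j=\sup_Q\Big(\frac1N\sum_i(q(\tilde Y_i)-C_0\sqrt j)_+^2\Big)^{1/2}.$$
Symmetrization gives $\mathbb Ef_0\lesssim\min\{\xi,\sqrt\xi\}$. Since $(q-t)_+^2\le(Q-t^2)_+$, symmetrization and contraction give $\mathbb Ef_j^2\lesssim2^{-j}+\xi$. All these functions are $4/\sqrt N$-Lipschitz in $(Z_1,\dots,Z_N)$. By (T2), none exceeds its mean by $8\sqrt{D/N}$, except with probability $De^{-2D}$. This proves (a) and (b).

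Finally, (T1) for the $Nn$ pooled samples gives $\|\frac1N\sum Y_i\|^2\lesssim D/N$, except with probability $2e^{-D/2}$. Part (c) follows from $Q(Y)\le2d'\|Y\|^2$. ∎

### Proof of Theorem 1

Fix a class. The initial weights and the tests are invariant under a change of coordinates, so we may assume $\Sigma=I$. We work on the event of Lemma 1 for both cones. This event is uniform over $\mathcal C_d$, so the dependence of $V$ on the data is harmless.

Let $\mathcal G$ and $\mathcal B$ index the untouched and the replaced trials. Write $Y_i$ for the original matrices and $Y_i'=\sqrt n(S^i-I)$ for the observed ones.

*Step 1: initialization.* Every trial in $\mathcal G$ receives weight 1. Every trial of positive weight is comparable to a clean trial and so lies between $2^{-10}I$ and $2^8I$. The same bounds hold for $\hat\Sigma$ throughout. Hence the probe chosen by a test equals $\gamma^2Q_*$, with $Q_*$ normalized and $\gamma\asymp1$.

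*Step 2: firing is safe.* By (a) and Markov's inequality, all but $N/200$ of the original trials satisfy $q_*(Y_l)\le m:=C\sqrt{1+\xi}$. More than half of the observed trials therefore do so. The triangle inequality gives
$$|s_i/\gamma-q_*(Y_i')|\le m\quad\text{for all }i.\tag{5}$$
No constant so far depends on $K$. For large $K$, (5) gives $h_i\le\gamma^2(q_*(Y_i)-C_0\sqrt j)_+^2$ on $\mathcal G$, and then (b) gives $\sum_{\mathcal G}h_i\le K(2^{-j}+\xi)N/2$. A firing test thus removes more weight from $\mathcal B$ than from $\mathcal G$. In particular no test fires if $\mathcal B$ is empty. In general,
$$\sum_{\mathcal G}(1-\omega_i)\le\sum_{\mathcal B}(1-\omega_i)\le\varepsilon N,$$
so $\mathcal G$ always keeps weight at least $(1-2\varepsilon)N\ge N/50$.

*Step 3: a passed test certifies accuracy.* Consider either test at termination. Put
$$\eta=\varepsilon\log(1/\varepsilon)+\xi,\qquad j=\lceil\log_2(1/\varepsilon)\rceil,\qquad r=\|\hat\Sigma-I\|\lesssim1.$$
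Let $\bar Y,\bar Y_{\mathcal G},\bar Y_{\mathcal B}$ be the weighted means of the $Y_i'$ over all trials, over $\mathcal G$ and over $\mathcal B$. Thus $\bar Y=\sqrt n(\hat\Sigma-I)$.

The numbers $u_i=1-\omega_i\mathbf 1_{\{i\in\mathcal G\}}$ lie in $[0,1]$ and sum to at most $2\varepsilon N$. By (b), every normalized $Q\in\mathcal C$ has $\frac1N\sum u_iQ(Y_i)\lesssim\eta$. Cauchy-Schwarz then gives $Q(\frac1N\sum u_iY_i)\lesssim\varepsilon\eta$. Together with (a) and (c), this yields
$$\frac{\sum_{\mathcal G}\omega_iQ(Y_i)}{\sum_{\mathcal G}\omega_i}=2+O(\eta),\qquad Q(\bar Y_{\mathcal G})\lesssim\varepsilon\eta+\frac{d'D}N\lesssim\eta.\tag{6}$$
The test did not fire at level $j$. By (5),
$$\frac1N\sum_{\mathcal B}\omega_iQ_*(Y_i')\lesssim\varepsilon(j+\xi)+\frac1N\sum_i\omega_ih_i\lesssim\eta.$$
A variance is at most the corresponding second moment, so $\operatorname{Disp}(Q_*)\le2+O(\eta)$. The sizes at $\hat\Sigma$ of any two normalized probes have ratio $1+O(r)$. The near-maximality of $Q_*$ therefore implies
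$$\operatorname{Disp}(Q)\le2+O(\eta+r)\tag{7}$$
for every normalized $Q$ in the tested family.

Let $\pi$ be the fraction of the weight carried by $\mathcal B$, so that $\pi/(1-\pi)\le50\varepsilon$. If $\pi>0$, decomposing the variance and using (6) gives
$$\operatorname{Disp}(Q)\ge2-O(\eta)+\pi(1-\pi)\,Q(\bar Y_{\mathcal B}-\bar Y_{\mathcal G}).$$
Since $\bar Y-\bar Y_{\mathcal G}=\pi(\bar Y_{\mathcal B}-\bar Y_{\mathcal G})$, comparison with (7) shows that $Q(\bar Y-\bar Y_{\mathcal G})\lesssim\varepsilon(\eta+r)$. This is trivial if $\pi=0$. By (6),
$$Q(\bar Y)\lesssim\varepsilon\eta+d'D/N+\varepsilon r.\tag{8}$$

For the global test, take the probes $(v^\top Sv)^2$ with unit $v$. Then (8) gives $nr^2\lesssim n\rho^2+\varepsilon r$, and hence $r\lesssim\rho$.

For the local test, take $V$ with orthonormal columns and $\|B\|_F=1$. These probes have size at most 1, so the right side of (8) bounds $n\|F\Pi\|_F^2$. Here $\varepsilon\eta+dD/N\lesssim n\delta^2$. Because $D\le n$, we also have
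$$\varepsilon r\lesssim\varepsilon^2+\rho^2\lesssim\varepsilon^2\log(1/\varepsilon)+D/N+\varepsilon\sqrt{(\log D)/N}\lesssim n\delta^2.$$
This proves (2).

*Step 4: the filters.* We use the residual argument of Davis and Kahan [26]. Choose coordinates with $\Sigma_1+\Sigma_2=I$, and put $\Delta=\Sigma_1-\Sigma_2$ and $E_c=\hat\Sigma_c-\Sigma_c$. The true filters are orthonormal eigenvectors of $\Delta$ with eigenvalues $\kappa_j$. By (2), $\|E_c\|\lesssim\rho$ and $\|E_cV\|_F\lesssim\delta\|V\|$.

Normalize $V^\top(\hat\Sigma_1+\hat\Sigma_2)V=I$. Since $C\rho\le\theta\le1$, the singular values of $V$ lie in $[1/2,2]$. The estimated filters satisfy
$$(\hat\Sigma_1-\hat\Sigma_2)V=(\hat\Sigma_1+\hat\Sigma_2)V\Lambda,\qquad\Lambda=\operatorname{diag}(\hat\kappa_1,\dots,\hat\kappa_d),\quad\|\Lambda\|\le1.$$
Whitening $\hat\Sigma_1-\hat\Sigma_2$ by $\hat\Sigma_1+\hat\Sigma_2$ gives a matrix within $O(\rho)$ of $\Delta$. By Weyl's inequality for singular values, $|\hat\kappa_l|\ge|\kappa_d|-\theta/2$ for $l\le d$. The residual
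$$\Delta V-V\Lambda=(E_1+E_2)V\Lambda-(E_1-E_2)V$$
has Frobenius norm $\lesssim\delta$. In the basis $(w_j)$ its entries are $(\kappa_j-\hat\kappa_l)w_j^\top v_l$, and $|\kappa_j-\hat\kappa_l|\ge\theta/2$ for $l\le d<j$. Hence $\sum_{l\le d<j}(w_j^\top v_l)^2\lesssim\delta^2/\theta^2$, which is (3). ∎

### Proof of Corollary 1

Let $u_j$ be the eigenvectors of $\Sigma$, and let $\hat\ell_l$ be the eigenvalues of $\hat\Sigma$. Then
$$\frac{\hat\ell_l-\ell_j}{(\hat\ell_l\ell_j)^{1/2}}\,u_j^\top v_l=u_j^\top Fz_l,\qquad z_l=\hat\ell_l^{-1/2}\,\Sigma^{1/2}v_l.$$
By (2), $\hat\Sigma\succeq(1-O(\rho))\Sigma$. The fraction is therefore at least $g/2$ for $l\le d<j$, and the matrix $[z_1\dots z_d]$ has norm at most 2. Its columns lie in the range of $\Pi$. Summing squares and using (2) proves the claim. ∎

### Proof of Theorem 2

Take $\Sigma_2=I$ and $\Sigma_1=I+aP$, where $P$ is a projection of rank $d$ and $a=2\theta/(1-\theta)\le1$. The gap is $\theta$. The error is comparable to the Euclidean sine distance, which is the metric $\|P-P'\|_F/\sqrt2$. Two models at distance $t$ have Kullback-Leibler divergence $g^2t^2/2$ per sample, where $g=a/\sqrt{1+a}\asymp\theta$. We bound the Euclidean error in terms of $g$. The argument holds for every $a>0$, so it also covers PCA.

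*Sampling term.* At least half of all $(D-d)\times d$ sign matrices have norm at most $C\sqrt D$. Greedy packing in Hamming distance, followed by rescaling, gives $e^{dD/C}$ matrices $J$ with $\|J\|\le1$ and $\|J-J'\|_F\asymp\sqrt d$. For $s\le1$, consider the column spans of $\binom I{sJ}$. The sines between two of them are the singular values of
$$(I+s^2J'J'^\top)^{-1/2}\,s(J-J')\,(I+s^2J^\top J)^{-1/2},$$
so their distances are of order $s\sqrt d$. Fano's inequality with $s=C^{-1}\min\{1,g^{-1}\sqrt{D/(nN)}\}$ gives error $\gtrsim s\sqrt d$ with probability at least $1/2$.

*Contamination term.* Take two models at distance $t=\min\{1,\varepsilon/(2g\sqrt n)\}$. By Pinsker's inequality, their trial distributions have total variation distance at most $\varepsilon/4$. Couple the trials optimally. With probability at least $3/4$ they differ in at most $\varepsilon N$ places, and the adversary can turn one data set into the other. Under one of the two models the error is thus at least $t/2$ with probability at least $3/8$. ∎

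### Proof of Theorem 3

For a unit vector $z$, $r>0$ and $L\ge1$, define the artifact pair
$$S_1^*=rzz^\top+L(I-zz^\top),\qquad S_2^*=zz^\top+L(I-zz^\top).$$
For unit $v$, put $x(v)=v^\top S_1^*v$ and $y(v)=v^\top S_2^*v\ge1$. The ratio $x/y$ equals $r$ at $z$. As $L\to\infty$, it tends to 1 uniformly outside any neighbourhood of $\pm z$. By homogeneity, (4) amounts to maximizing $(v^\top Mv)^{-\tau}\mathcal L_\phi(v)$ over unit vectors.

*(i)* If $\tau=0$, the clean terms are bounded on the sphere. Choose $r$ so that $\phi(r,1)$ exceeds this bound, and then take $L$ large.

If $\tau\ne0$, set $r=2$, insert $(sS_1^*,sS_2^*)$ and let $s^\tau\to\infty$. Up to a factor independent of $v$, the objective converges uniformly to $k(v)\,\phi(x/y,1)$, where
$$k=\Big(\frac y{x+y}\Big)^\tau\ \text{ if }\tau>0,\qquad k=\Big(\frac y{v^\top M_0v}\Big)^\tau\ \text{ if }\tau<0.$$
Here $M_0\succ0$ is the clean part of $M$. In both cases $k$ is bounded independently of $L$, and $k(z)>0$ does not depend on $L$. Choosing first $L$ and then $s^\tau$ large confines the maximizers to any given neighbourhood of $\pm z$.

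*(ii)* Boundedness forces $\tau=0$. Rescale so that $\psi(u)=\phi(e^u,1)$ has supremum 1. Its total variation is at most 2. Let $\chi_i(v)$ be the log variance ratio of the $i$-th original pair. Put $t^2=c_0\varepsilon/\sqrt n$, with $c_0$ a small absolute constant. We claim that with probability at least $0.9$,
$$\sum_i|\psi(\chi_i(v))-\psi(\chi_i(e_1))|\le\varepsilon N/10\quad\text{for all }v\text{ within angle }t\text{ of }e_1.\tag{9}$$

Write $v=e_1\cos\varphi+u\sin\varphi$, with $u\perp e_1$ a unit vector and $|\varphi|\le t$. By Lemma 1, all original trials lie between $I/16$ and $8I$. Hence
$$|\chi_i(v)-\chi_i(e_1)|\lesssim t^2+t\max_c|u^\top S_c^ie_1|.$$
Given the first electrode, the components of $S_c^ie_1$ orthogonal to $e_1$ are independent centered Gaussians of variance at most $8/n$. By (T1), with high probability $\sum_i(u^\top S_c^ie_1)^2\lesssim(N+D)/n$ for all $u$. The maximum above therefore exceeds $t$ for at most $C(N+D)/(nt^2)$ indices. By assumption this number is at most $\varepsilon N/20$, and each such index contributes at most 1 to (9).

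Every other index contributes at most the variation of $\psi$ on an interval of length $Ct^2$ centered at $\chi_i(e_1)$. The logarithm of a chi-squared variable with $n$ degrees of freedom has density at most $\sqrt n$, and hence so does $\chi_i(e_1)$. By Fubini's theorem this variation has mean $\lesssim t^2\sqrt n=c_0\varepsilon$. It does not depend on $v$, so Markov's inequality completes the proof of (9).

Now take $z$ at angle $t$ from $e_1$ and choose $r$ with $\phi(r,1)\ge1/2$. Replace $\lfloor\varepsilon N\rfloor\ge\varepsilon N/2$ pairs by the artifact pair. They contribute at least $\varepsilon N/4$ at $z$. For large $L$ they contribute arbitrarily little within angle $t/2$ of $e_1$. By (9), the clean pairs recover at most $\varepsilon N/5$ of this difference. No maximizer lies within angle $t/2$ of $e_1$. ∎

### Proof of Theorem 4

Fix $m$ with $2^{-m}<\min\{\varepsilon,0.01\}$, and put $J=2^m-1$. Choose integers $l$ and $k$ such that $2^{m-1}$ divides $k$ and
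$$l\alpha<k<l(\alpha+4\zeta).$$
Let $\nu=k+2l$, $P=p^l$, $D=2P$ and $\mu=2b\sqrt{nJ}/P$. Then $\mu=p^{-l/2-l\alpha/4-l\zeta+o(1)}$, which lies in the range of the conjecture.

Let $T$ be the input tensor. For a $k$-subset $E\subset\{1,\dots,p\}$, fix the first $k$ indices of $T$ to be the elements of $E$ in increasing order. This gives a $P\times P$ slice. In the planted case it equals
$$T_E=\mu P\,x_E\,uu^\top+G_E,\qquad x_E=\prod_{i\in E}x_i,\qquad u=x^{\otimes l}/\sqrt P.$$

*Step 1: creating a clean majority.* The signs $x_E$ are balanced, whereas most trials must share one covariance. We combine slices according to a simplex code. On the vertex set $\mathbb F_2^m\times\{1,\dots,k/2^{m-1}\}$, define the $J$ edges
$$E_a=\{(z,t):a\cdot z=1\},\qquad 0\ne a\in\mathbb F_2^m.$$
Each has size $k$. With $E_0=\emptyset$, the symmetric difference of $E_a$ and $E_{a'}$ is $E_{a+a'}$. For any signs on the vertices, $a\mapsto x_{E_a}$ is therefore a character of $\mathbb F_2^m$. It follows that $\sum_{a\neq0}x_{E_a}\in\{J,-1\}$.

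Choose $N+1$ edge-disjoint copies $(E_{i,a})_a$ of this hypergraph in $\{1,\dots,p\}$. A greedy search finds them in polynomial time, because a random copy shares an edge with $N$ given copies with probability at most $NJ^2/\binom pk<1$. Put
$$H_i=-J^{-1/2}\sum_{a\ne0}T_{E_{i,a}}=2\sqrt n\,b\,s_i\,uu^\top+G_i,\qquad s_i=-\sum_{a\ne0}x_{E_{i,a}}\in\{1,-J\}.$$
The $G_i$ are independent standard Gaussian matrices. Since all edges are distinct, the $s_i$ are centered and uncorrelated. Thus $\mathbb P(s_i\ne1)=2^{-m}$. By Chebyshev's inequality, with probability $1-o(1)$ at most $\varepsilon N$ of $s_1,\dots,s_N$ differ from 1.

*Step 2: creating Gaussian trials.* For each $i$, draw independent standard Gaussian $n\times P$ matrices $U$ and $Z$. By (T1), $\|U\|\le2\sqrt n$ for all $i$ with probability $1-o(1)$; otherwise abort. Set
$$U'=\frac{UH_i}{2\sqrt n}+\Big(I-\frac{UU^\top}{4n}\Big)^{1/2}Z.$$
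Given $U$, the two noise terms have independent columns whose covariances add up to $I$. Hence $U'=s_ib\,Uuu^\top+Z'$, with $Z'$ standard Gaussian and independent of $U$.

Let $e=(u,0)$ and $f=(0,u)$. Given $x$, and up to $o(1)$ in total variation, the rows of $[U,U']$ form a trial with covariance $\Gamma(s_ib)$, where
$$\Gamma(t)=I+t(ef^\top+fe^\top)+t^2ff^\top.$$
In the planted case, the first $N$ trials are therefore an admissible corrupted sample with $\Sigma_1=\Gamma(b)$, with probability $1-o(1)$. In the null case they are clean with $\Sigma_1=I$. It remains to turn each guarantee into a test with non-vanishing advantage. Note that $b\to0$ and $b\sqrt n\to\infty$.

*Step 3: part (i).* Declare "planted" if $\|\hat\Sigma_1-I\|>c_0b$, where $c_0$ is a small constant. Under the null this has probability at most $0.1+o(1)$.

In the planted case, imagine a clean second class with $\Sigma_2=I+ee^\top$. The test need not generate this class, since $\hat\Sigma_1$ does not depend on it. On the span of $e$ and $f$ the two covariances are
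$$\begin{pmatrix}1&b\\b&1+b^2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}2&0\\0&1\end{pmatrix}.$$
Their generalized eigenvalues are $1/2+O(b^2)$ and $1+O(b^2)$. The gap tends to $1/3$, and the true filter is proportional to $e-(2+o(1))bf$.

With probability at least $0.8-o(1)$, both $\|\hat\Sigma_2-\Sigma_2\|$ and the filter error are $o(b)$. Suppose that also $\|\hat\Sigma_1-I\|\le c_0b$. Step 4 of the proof of Theorem 1, applied to the pair $(I,\Sigma_2)$, puts the estimated filter within angle $O(c_0b)$ of $e$. For small $c_0$ this is a contradiction. The test thus has advantage at least $0.7-o(1)$.

*Step 4: part (ii).* Generate a clean second class with $\Sigma_2=I$. The eigenvalues of $\Gamma(b)$ other than 1 are $\lambda$ and $1/\lambda$, with $\lambda+1/\lambda=2+b^2$. The target is therefore $\operatorname{span}(e,f)$, and the gap is $b/\sqrt{4+b^2}\ge b/3$.

Take an orthonormal basis of the output and split its two vectors into four halves $z\in\mathbb R^P$. If the error is at most 1, one of these satisfies $(z^\top u)^2\ge1/9$, because $\|\Sigma_1+\Sigma_2-2I\|\to0$. Declare "planted" if
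$$\max_z|z^\top H_{N+1}z|\ge b\sqrt n/9.$$
The noise $G_{N+1}$ is independent of the output and contributes $O(1)$ in probability. The test accepts with probability $o(1)$ under the null and at least $1/2-o(1)$ in the planted case.

*Step 5: part (iii).* Train on the data of Step 4. Toss a fair coin and present either trial $N+1$, as class 1, or a new white trial, as class 2. Declare "planted" if the label is correct. Under the null the two options have the same law, so this has probability $1/2+o(1)$. In the planted case trial $N+1$ is a fresh clean trial unless $s_{N+1}\ne1$. The probability is then at least $0.51-2^{-m}/2-o(1)\ge0.505-o(1)$.

Each of the three tests contradicts the conjecture. ∎
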